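\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\cliff}{\textnormal{\textsc{Cliff}}}
\newcommand{\om}{\textnormal{\textsc{OneMax}}}
\newcommand{\TMA}{T_{\mathrm{MA}}}
\newcommand{\TSA}{T_{\mathrm{SA}}}
\newcommand{\eps}{\varepsilon}

\title{How Much Does Cooling Help on Cliff Functions?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Doerr, El Ghazi El Houssaini, Rajabi, and Witt (GECCO 2023) bounded the runtime of the Metropolis algorithm on functions with a cliff of depth $d$ at distance $m$ from the optimum. They asked whether a decreasing temperature does better. We make their main theorem tight and extend it to all cooling schedules. For all $m=o(n)$ and $d\ge1$, we determine the expected runtime at every constant temperature up to a factor $1\pm o(1)$, which also corrects one of the earlier upper bounds. We then determine the smallest expected runtime over all cooling schedules. For constant $d$, $m=\omega(\log n)$, and $m\le\sqrt n$, it is
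\[
(1\pm o(1))\,\frac{(d+2)^{d+2}}{4d^{d-1}}\Big(\frac nm\Big)^{d+2}\ln\frac m{\ln n},
\]
whereas the best constant temperature needs $\Theta(n^{d+2}/(m^2\log^d n))$ iterations. Two temperatures suffice to attain the optimum. For growing $d$, the speed-up can be super-polynomial. The benefit of cooling has a sharp threshold, at $m\sim e(d+1)\ln n$ for constant $d\ge 2$. Below the threshold, and in particular on the classic cliff functions, no schedule gains more than a factor $1+o(1)$.
\end{abstract}

\section{Introduction}

Simulated annealing (SA) differs from the Metropolis algorithm (MA) only in that its temperature falls during the run. Whether this pays off is hard to decide even on simple problems. A positive answer has to exclude all constant temperatures. A negative answer has to exclude all cooling schedules, and here the usual tools for homogeneous Markov chains do not apply directly.

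The \cliff{} benchmark, which has a single level of local optima, is a natural test case. Doerr, El Ghazi El Houssaini, Rajabi, and Witt~\cite{DERW} proved upper and lower bounds for the MA on this problem, assuming that the cliff is at distance $m=o(\sqrt n)$ from the optimum and that the temperature is small. They found the MA to be mostly slower than a simple evolutionary algorithm, the $(1+1)$~EA. They left open how much SA can improve on this, and were somewhat pessimistic.

We answer this question. We first replace the bounds of~\cite{DERW} by an asymptotic equality that holds for all temperatures and all $m=o(n)$ (Theorem~\ref{thm:const}). Our main result (Theorem~\ref{thm:main}) then gives the optimal expected runtime over all constant temperatures and over all non-increasing schedules. For constant depth $d$ we obtain the leading constants. For growing $d$ the results are tight up to a factor $(1\pm o(1))^d$. In both cases, the upper bound for SA has an additional near-linear term, which is negligible in the range considered in~\cite{DERW}.

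The answer depends on the shape of the cliff. If the second slope is short compared to the depth of the cliff, then cooling does not even improve the leading constant. If it is long, then SA can cross the cliff at a high temperature, stay on the second slope, and finish at a low temperature. On some instances, this reduces the runtime from $n^{\Omega(\log n/\log\log n)}$ to $O(n\log^2n)$.

Section~\ref{sec:runtime} states and explains the results. The appendix contains the full proofs.

\section{Previous Works}

Jansen and Wegener~\cite{JW} analyzed the MA on \om. The \cliff{} benchmark is due to J\"agersk\"upper and Storch~\cite{JS}. Lissovoi, Oliveto, and Warwicker~\cite{LOW} proved the first lower bound for the MA on it. The work closest to ours is~\cite{DERW}, which introduced the two-parameter version of \cliff{} and contains, to our knowledge, the strongest results so far. We compare with them in Section~\ref{sec:const}. The follow-up work~\cite{DL} concerns global mutation in a hyper-heuristic. We are not aware of a runtime analysis of cooling schedules on \cliff.

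That cooling can beat all constant temperatures is known from constructed landscapes~\cite{Sorkin,DJW} and from Wegener's spanning tree instances~\cite{Wegener}; see also~\cite{DRW}. The principle behind Wegener's example, that different obstacles need different temperatures, is also behind our upper bound. These works do not determine the optimal schedule.

Hajek~\cite{Hajek88} characterized the schedules for which SA converges on a fixed instance. Hajek and Sasaki~\cite{HS} and Cohn and Fielding~\cite{CF} gave examples in which cooling is not the right strategy. Chen, Mikulincer, Reichman, and Wein~\cite{CMRW} proved super-polynomial lower bounds for SA on independent set instances.

Our tools are the standard recursion for birth--death chains (as in~\cite{DJW,JW,DERW}), additive drift~\cite{HY}, and exponential drift~\cite{Hajek82}. Estimating a crossing rate through an almost harmonic function is a standard idea in the theory of metastability~\cite{BdH}. We use it in a form that tolerates a changing temperature.

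\section{Preliminaries}

\subsection{The Metropolis Algorithm and Simulated Annealing}

SA maximizes $f\colon\{0,1\}^n\to\mathbb R$, starting from a uniformly random string. In step $t=0,1,\dots$ it flips one uniformly chosen bit. It keeps the result if the fitness has not decreased, and it keeps a loss of $\delta>0$ with probability $q_t^{\,\delta}$. Here $q_t\in[0,1]$ corresponds to the temperature $1/\ln(1/q_t)$.

A \emph{cooling schedule} is any non-increasing sequence $(q_t)$. It may depend on $n$ and $f$, but not on the course of the run. The MA with parameter $\alpha\ge1$ is the case $q_t=q=1/\alpha$. The \emph{runtime} $T$ is the first time at which the current solution is optimal.

\subsection{The Cliff and OneMax Functions}

Let $\om(x)=\|x\|_1$ be the number of ones in $x$. Following~\cite{DERW}, let
\[
\cliff_{d,m}(x)=\begin{cases}\|x\|_1&\text{if }\|x\|_1\le n-m,\\ \|x\|_1-d-1&\text{otherwise.}\end{cases}
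\]
The classic cliff function has $d=m-3/2$. \emph{Throughout the paper, $m=o(n)$ is an integer and $d$ is a real number with $1\le d<m-1$.} For this function, we let $\TMA$ be the infimum of $E[T]$ over all $\alpha\ge 1$, and $\TSA\le\TMA$ the infimum over all cooling schedules.

All parameters may depend on $n$, and $a\sim b$ means $a=(1\pm o(1))b$ as $n\to\infty$. We describe a temperature by any of the quantities
\[
q,\qquad \alpha=1/q,\qquad \lambda=nq,\qquad \rho=\lambda/m.
\]
For small $q$, the MA on \om{} settles at about $\lambda$ zeros, so $\rho$ is the position of this equilibrium relative to the cliff. For given $q$, we write
\[
b_i=\binom ni q^i,\qquad B_i=\sum_{j=i}^n b_j,\qquad r_i=\frac n{i\,b_i}.
\]

\section{Mathematical Runtime Analysis}\label{sec:runtime}

\subsection{OneMax}

On \om, the number of zeros is a biased Ehrenfest urn, and the expected time to reduce it from $i$ to $i-1$ is $r_iB_i$. Passage times of this chain are classical. We need them in the following form, which extends the estimate of~\cite[Theorem~4.1]{DERW} from $\alpha=\omega(\sqrt n)$ to all $\alpha$.

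\begin{lemma}\label{lem:om}
For all $\alpha\ge1$,
\[
G:=\sum_{i=1}^n r_iB_i=n\sum_{j=1}^n\frac{(1+q)^{j-1}}j\sim n\ln n+\alpha\big((1+q)^n-1\big).
\]
\end{lemma}

\subsection{Cliff With a Constant Temperature}\label{sec:const}

The time needed to cross the cliff is described by
\[
H(\rho)=\Big(\frac nm\Big)^{d+2}\frac1{\rho^d(1-\rho)^2},\qquad 0<\rho<1.
\]
This function decreases up to $\rho=d/(d+2)$ and increases afterwards.

\begin{theorem}\label{thm:const}
For all $\alpha\ge1$, the runtime of the MA on $\cliff_{d,m}$ satisfies
\begin{equation}\label{eq:const1}
E[T]\sim n\ln n+\alpha\big((1+q)^n-1\big)+(\alpha^{d+1}-1)B_m\sum_{i=1}^{m-1}r_i .
\end{equation}
If $m=\omega(1)$, then with $E_1=\alpha\sum_{j=1}^{m-1}b_j+\alpha^{d+2}B_m$ we have
\begin{equation}\label{eq:const2}
E[T]\sim n\ln n+E_1+\begin{cases}H(\rho)&\text{if }\rho\le1/2,\\0&\text{if }\rho>1/2.\end{cases}
\end{equation}
\end{theorem}

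The main theorem of~\cite{DERW} (Theorem~4.6 in the arXiv version) assumes $\alpha=\omega(\sqrt n)$ and $m=o(\sqrt n)$ and has two parts. In its Part~2, where $m+1\le n/(\alpha+1)$, the bounds differ by a factor of order $\sqrt{n/\alpha}$. Theorem~\ref{thm:const} closes this gap. For $m=\omega(1)$ it gives $E[T]\sim\alpha^{d+2}e^{n/\alpha}\Pr[\mathrm{Bin}(n,\frac1{\alpha+1})\ge m]$ there.

In its Part~1, the upper bound needs a correction. For $d=1$, $m=\lceil n^{1/3}\rceil$, and $\alpha=10n/m$, that bound is $O(n^2)$, whereas the second summand of~\eqref{eq:const1} is $\exp(\Omega(n^{1/3}))$. The reason is that the proof estimates $\sum_{i\le m-2}\lambda^i/i!$ by its last term, which is not the largest one when $\lambda$ is well below $m$. This does not affect the lower bounds of~\cite{DERW}. The missing summand is, however, the reason why cooling can help.

\subsection{Cliff With Arbitrary Cooling Schedules}

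To state our main result, let
\[
L=(d-1)\ln\frac nd+2\ln\frac nm,\qquad \kappa=\min\Big\{\frac Lm,\frac1e\Big\},\qquad I(\rho)=\rho-1-\ln\rho .
\]
The function $I$ decreases on $(0,1]$, with $I(1/e)=1/e$ and $I(1)=0$. Hence there is a unique $\sigma\in[1/e,1)$ with $I(\sigma)=\kappa$. Put
\[
\rho_1=\min\Big\{\kappa,\frac d{d+2}\Big\},\qquad \rho_2=\min\Big\{\sigma,\frac d{d+2}\Big\}.
\]
Then $H_1=H(\rho_1)$ and $H_2=H(\rho_2)$ are the minima of $H$ on $(0,\kappa]$ and on $(0,\sigma]$. Finally, let
\[
W=H_2\Big(1+\ln\frac{H_1}{H_2}\Big)\le H_1 .
\]

\begin{theorem}\label{thm:main}
Let $m=o(n)$ and $1\le d<m-1$, and let $\eps\in(0,1)$ be a constant.
\begin{enumerate}
\item If $m\le(e-\eps)L$, then $\TSA\sim\TMA$.
\item If $m=\omega(1)$, then $\TMA=(1\pm o(1))\,n\ln n+(1\pm o(1))^d\,H_1$.
\item If $m=\omega(1)$, then $\TSA=\Omega(n\log n)$ and, for $n$ sufficiently large,
\[
(1-\eps)^d\,W\le\TSA\le(1+\eps)^d\,W+O(dn\log n).
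\]
The implicit constant depends only on $\eps$. The upper bound is attained by a schedule with at most two temperatures.
\end{enumerate}
\end{theorem}

For bounded $m$, Part~1 applies, so the optimum over all schedules is asymptotically the infimum of~\eqref{eq:const1} over $\alpha$.

The following intuition explains the formulas. In a suitable unit of time, crossing the cliff takes roughly $e^L$. From the equilibrium on the second slope, it takes roughly $e^{\rho m}$ to find the optimum and $e^{I(\rho)m}$ to fall back to the cliff. With a constant temperature, finding the optimum should be the fastest of these three events, which means $\rho\le\kappa$. A schedule can postpone finding the optimum. It then only needs falling back to be slower than crossing, which allows $\rho\le\sigma$. As the schedule does not see when the crossing happens, it has to cool at a fixed time $t$. This costs $t+e^{-t/H_2}H_1$, and the minimum of this expression is $W$.

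The main work is to show that no other schedule is better. We cut the range of temperatures into intervals. For each interval we construct one potential function that bounds the crossing rate, with the right constant, for all temperatures in it. Switching from one potential to the next costs at most the probability that the process is just then on an excursion beyond the cliff, and we show that this probability is small. By monotonicity, there are only few switches.

\subsection{Comparison of SA, MA, and (1+1) EA}

\begin{corollary}\label{cor:main}
The following statements hold.
\begin{enumerate}
\item[(a)] If $d$ is constant and $m=\omega(1)$, then
\[
\TMA=\Theta\Big(n\log n+\frac{n^{d+2}}{m^2\min\{m,L\}^d}\Big),\quad
\TSA=\Theta\Big(n\log n+\Big(\frac nm\Big)^{d+2}\log\Big(2+\frac mL\Big)\Big).
\]
If moreover $m=\omega(\log n)$ and $m\le\sqrt n$, then
\[
\TMA\sim\frac{n^{d+2}}{m^2L^d},\qquad
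\TSA\sim\frac{(d+2)^{d+2}}{4d^{d-1}}\Big(\frac nm\Big)^{d+2}\ln\frac m{\ln n}.
\]
\item[(b)] Let $d\ge2$ and $m\le\sqrt n$, and let $\eps>0$ be constant. If $m\le(e-\eps)L$, then $\TSA\sim\TMA$. If $m\ge(e+\eps)L$, then $\TSA\le e^{-\Omega(d)}\TMA$.
\item[(c)] If $m=\lfloor n/\ln n\rfloor$ and $d=\frac{\ln n}{2\ln\ln n}$, then $\TSA=O(n\log^2n)$ and $\TMA=n^{(1\pm o(1))d}$.
\item[(d)] If $d=m-3/2$ and $m=\omega(1)$, then
\[
\TSA\sim\TMA\sim\frac{e^{3/2}}{e-1}\sqrt{\frac nm}\binom nm .
\]
\end{enumerate}
\end{corollary}

\begin{proof}
(a) We have $H_1=\Theta((n/m)^{d+2}\kappa^{-d})$ and $H_2=\Theta((n/m)^{d+2})$. If $m=\omega(\log n)$, then $\rho_1=L/m=o(1)$ and $\rho_2=d/(d+2)$. If $m\le\sqrt n$, then $L=\Theta(\log n)$, and $H_2\ge n^{1+d/2}$ dominates the near-linear terms.

(b) The first claim is Part~1 of Theorem~\ref{thm:main}. For the second, note that on $(0,1/e]$ the derivative of $\ln H$ with respect to $\ln\rho$ is $-d+2\rho/(1-\rho)\le-d/3$. Since $\rho_1\le1/(e+\eps)$ and $\rho_2\ge1/e$, we get $y:=\ln(H_1/H_2)=\Omega(d)$. So $W/H_1=(1+y)e^{-y}=e^{-\Omega(d)}$. Now apply Parts~2 and~3, the latter with a sufficiently small constant.

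(c) Here $L=O(\log^2n)$, $H_1=n^{(1\pm o(1))d}$, and $H_2\le H(1/3)=n^{1/2+o(1)}$.

(d) Since $L\ge(m-1/2)\ln(n/m)$, Part~1 applies, and it remains to minimize~\eqref{eq:const2}. Let $Z=\binom nm\sqrt{n/m}=(en/m)^{m+1/2}e^{\pm o(m)}$, and let $\delta>0$ be a small constant. For $\rho\le1/e-\delta$ we have $H(\rho)=\omega(Z)$. For $\rho\le1/2$, Lemma~\ref{lem:geo} below gives
\[
\alpha^{d+2}B_m\sim \frac{Z}{\sqrt\rho\,(1-\rho)}.
\]
The right side is strictly increasing on $[1/3,1/2]$. The left side is convex in $\ln q$, so it keeps increasing beyond $\rho=1/2$. At $\rho=1/e+\delta$, all other contributions to~\eqref{eq:const2} are $o(Z)$. Letting $\delta\to0$ proves the claim.
\end{proof}

For constant $d$ and $m=O(\sqrt n/\log n)$, the $(1+1)$~EA with mutation rate $1/n$ has expected runtime $O((n/m)^{\lfloor d\rfloor+2})$ by~\cite[Theorem~4.7]{DERW}. If also $m=\omega(\log n)$, then by~(a) it beats \emph{every} cooling schedule by a factor
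\[
\Omega\big((n/m)^{d-\lfloor d\rfloor}\log(m/\log n)\big).
\]
This factor is unbounded even for integral $d$, where the bounds of~\cite{DERW} did not separate the EA from the MA.

\section{Conclusions}

We have determined how much cooling can gain on cliff functions. The gain ranges from a factor $1+o(1)$ on the classic instances to a super-polynomial factor when the second slope is long, and a single change of the temperature is enough to obtain it.

Monotonicity is essential for our lower bounds. The hyper-heuristic analyzed in~\cite{LOW} switches randomly between $q=0$ and $q=1$ and optimizes classic cliff functions in time $O(n^3)$.

Our analysis does not cover $m=\Theta(n)$ or $d<1$. For unbounded $d$, it would also be interesting to replace the factors $(1\pm\eps)^d$ in Theorem~\ref{thm:main} by $1\pm o(1)$, which may require more than two temperatures.

\appendix

\section{Analysis of Constant Temperatures -- Full Proofs}

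\subsection{Preliminaries and Notation}

Let $X_t$ be the number of zeros at time $t$. We let the process continue after it has hit $0$, and we write $[a..b]$ for integer intervals. From state $i$, the process moves to $i-1$ and $i+1$ with probabilities
\[
p_i^-=\frac in\ \ (i\ne m),\quad p_m^-=q^d\frac mn,\qquad
p_i^+=q\frac{n-i}n\ \ (i\ne m-1),\quad p_{m-1}^+=\frac{n-m+1}n .
\]
The \emph{drift} of a function $v$ at $i$ is $E[v(X_{t+1})-v(X_t)\mid X_t=i]$. By Chernoff's bound, $X_0\ge n/3$ with probability $1-e^{-\Omega(n)}$. By passing to subsequences, we may assume that any given quantity, such as $L/m$, converges in $[0,\infty]$.

We frequently use the ratios
\begin{equation}\label{eq:ratio}
\frac{b_{i+1}}{b_i}=q\,\frac{n-i}{i+1},\qquad \frac{r_i}{r_{i+1}}=q\,\frac{n-i}i .
\end{equation}
Both decrease in $i$. Hence $(b_i)$ is unimodal, $B_i/b_i$ is non-increasing, and on any interval $(r_i)$ is largest at an endpoint. For $i>\lambda$, a geometric series gives $r_iB_i\le n/(i-\lambda)$. Moreover, $B_0=(1+q)^n\le e^\lambda$, and Stirling's formula gives
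\begin{equation}\label{eq:stirling}
(e\lambda/j)^j\,e^{-O(j^2/n+\log(j+1))}\le b_j\le(e\lambda/j)^j\qquad(1\le j\le n/2).
\end{equation}

From $(d+1)\ln(n/m)\le L\le2d\ln(n/d)$ and $d<m=o(n)$ we obtain
\begin{equation}\label{eq:L}
d=o(L),\qquad L=o(n),\qquad \ln(n/L)\sim\ln(n/d).
\end{equation}
If $\kappa=L/m$, then $H(\kappa)\le3(n/m)^2(n/L)^d\le3(n/L)e^L$. Otherwise $H(\kappa)\le3e^d(n/m)^{d+2}$. In both cases,
\begin{equation}\label{eq:H1}
H_1\le n\,e^{(1+o(1))L}.
\end{equation}

\subsection{The Runtime at a Given Temperature}

\begin{proof}[Proof of Lemma~\ref{lem:om}]
The binomial theorem and the beta integral show that
\[
r_iB_i=n\int_0^1(1-s)^{i-1}(1+qs)^{n-i}\,ds .
\]
Summing over $i$ gives $G=\frac n{1+q}\int_0^1\frac{(1+qs)^n-(1-s)^n}s\,ds$. The identity now follows from $\int_0^1\frac{(1+cs)^n-1}s\,ds=\sum_{j=1}^n\frac{(1+c)^j-1}j$, used with $c=q$ and $c=-1$.

Let $a_j=(1+q)^{j-1}-1$ and $M=\alpha((1+q)^n-1)=n+\sum_{j=1}^n a_j$. Then
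\[
G=n\ln n+O(n)+\sum_{j=1}^n\frac nj\,a_j .
\]
If $\lambda=O(1)$, then $a_j=O(j/n)$, so this sum and $M$ are both $O(n)$. Let $\lambda\to\infty$ and fix $\delta\in(0,1)$. The sum is at least $M-n$. Its terms with $j>(1-\delta)n$ contribute at most $M/(1-\delta)$. As $a_j/j$ increases, the other terms contribute at most $n(1+q)^{(1-\delta)n}=O(\lambda2^{-\delta\lambda}M)=o(M)$.
\end{proof}

Let $E_i$ be the expected time the MA takes on $\cliff_{d,m}$ to get from $i$ to $i-1$. Then $E_i=1/p_i^-+(p_i^+/p_i^-)E_{i+1}$, where $p_n^+=0$. Downward induction using~\eqref{eq:ratio} yields
\begin{equation}\label{eq:exact}
E_i=r_iB_i+Q_i,\qquad
Q_i=\begin{cases}0&\text{if }i>m,\\(\alpha^d-1)B_mr_m&\text{if }i=m,\\(\alpha^{d+1}-1)B_mr_i&\text{if }i<m.\end{cases}
\end{equation}
Since $r_1=\alpha$, this agrees with the definition of $E_1$ in Theorem~\ref{thm:const}. Note that $Q_m\le\frac{m-1}{n-m+1}Q_{m-1}$, so $Q_m$ is always negligible compared to $Q_{m-1}$.

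\begin{lemma}\label{lem:geo}
Let $m=\omega(1)$, and let $k$ be an integer with $\lambda+\Omega(m)\le k\le m-\Omega(m)$. Then
\[
B_m\sim\frac{b_m}{1-\rho},\qquad r_k\le e^{-\Omega(m)}r_{m-1},\qquad
\sum_{i=k+1}^{m-1}r_i\sim\frac{r_{m-1}}{1-\rho},\qquad \sum_{i=k+1}^{m-1}Q_i\sim H(\rho).
\]
\end{lemma}

\begin{proof}
Both ratios in~\eqref{eq:ratio} are at most $\lambda/k=1-\Omega(1)$ for $i\ge k$, and they are $\rho\pm o(1)$ for $i=m\pm O(1)$. This gives the first three claims. The last one follows since $(\alpha^{d+1}-1)b_mr_{m-1}\sim\alpha^d(n/m)^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:const}]
We have $E[T]=\sum_i\Pr[X_0\ge i]E_i$, and $\Pr[X_0\ge i]=1-o(1)$ for $i\le n/3$. Since $r_iB_i=(n/i)(B_i/b_i)$ and $B_i/b_i$ is non-increasing, $\sum_{i>n/3}r_iB_i=O(G/\log n)$. By~\eqref{eq:exact}, we get $E[T]\sim G+\sum_{i<m}Q_i$. With Lemma~\ref{lem:om}, this is~\eqref{eq:const1}.

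Now let $m=\omega(1)$. For~\eqref{eq:const2} we have to show that $\sum_{i<m}Q_i$ is asymptotic to $Q_1+H(\rho)$ if $\rho\le1/2$ and to $Q_1$ otherwise. Let $j=\lfloor m/10\rfloor$ and $k=\lceil3m/4\rceil$.

First let $1/4\le\rho\le1/2$. Then $r_{i+1}\le r_i/2$ for $i\le j$, and $r_2=o(r_1)$. Hence $\sum_{i\le j}r_i\sim r_1$ and $r_j\le e^{-\Omega(m)}r_1$. The terms with $j<i\le k$ sum to at most $m\max\{r_j,r_k\}=o(r_1+r_{m-1})$. Lemma~\ref{lem:geo} covers the terms with $i>k$, which proves the claim in this range.

By~\eqref{eq:stirling}, the ratio $r_1/r_{m-1}=(m-1)b_{m-1}/\lambda$ tends to $0$ at $\rho=1/4$ and to $\infty$ at $\rho=1/2$. So $\sum_{i\le k}r_i=o(r_{m-1})$ at $\rho=1/4$, and $\sum_{2\le i<m}r_i=o(r_1)$ at $\rho=1/2$. As $r_i$ is proportional to $q^{-i}$, the first statement extends to all $\rho<1/4$, where Lemma~\ref{lem:geo} still applies. The second extends to all $\rho>1/2$.
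\end{proof}

\subsection{The Best Constant Temperature}

\begin{proof}[Proof of Theorem~\ref{thm:main}, Part~2]
We minimize~\eqref{eq:const2}. Fix $\eps\in(0,1/4]$.

For the upper bound, take $\rho=(1-\eps)\rho_1$. Then $H(\rho)\le(1-\eps)^{-d}H_1$ and $E_1\le\alpha e^\lambda+2\alpha^{d+2}b_m$. Since $\lambda\le(1-\eps)L$ and $e\rho\le1-\eps$, equations~\eqref{eq:L} and~\eqref{eq:stirling} give
\[
\frac{\alpha e^\lambda}{H(\rho)}\le\frac{e^{(1-\eps)L}}{(n/L)^{d-1}(n/m)^2}=o(1),\qquad
\frac{\alpha^{d+2}b_m}{H(\rho)}\le\frac{(e\rho)^m}{\rho^2}=o(1).
\]
So $E_1=o(H(\rho))$.

For the lower bound, first let $\rho\le(1+\eps)\kappa$. Then $\rho\le1/2$ and
\[
H(\rho)\ge(1+\eps)^{-d}H\big(\rho/(1+\eps)\big)\ge(1+\eps)^{-d}H_1 .
\]
For larger $\rho$, we show that $E_1\ge(1+\eps)^{-d}H_1$. If $\kappa=L/m$, we use $E_1\ge\alpha((1+q)^n-1)$. This bound increases in $q$, and at $\lambda=(1+\eps)L$ it is $ne^{(1+\eps-o(1))L}\ge H_1$ by~\eqref{eq:H1}. If $\kappa=1/e$, we use $E_1\ge\alpha^{d+2}b_{m+1}$. This bound increases in $q$ because $d<m-1$. At $\rho=(1+\eps)/e$ we have $b_{m+1}\to\infty$ by~\eqref{eq:stirling} and $\alpha^{d+2}\ge(1+\eps)^{-d}H(1/e)$.

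As $\eps$ was arbitrary, the claim follows.
\end{proof}

\section{Analysis of Cooling Schedules -- Full Proofs}

All estimates in the lower bound proofs are uniform over the schedules.

\subsection{Progress on the Two Slopes}

For $q>0$ and $k<k'$, define
\[
D(k,k')=\sum_{i=k+1}^{k'}r_i\sum_{j=i}^{k'}b_j,\qquad U=\sum_{i=1}^m r_i\sum_{j=0}^{i-1}b_j .
\]

\begin{lemma}\label{lem:slopes}
Consider $\ell$ consecutive steps of SA.
\begin{enumerate}
\item[(a)] Let $k'\le m-1$ or $k\ge m$. If $q_t\ge q$ in these steps and the process starts in $[k'..n]$, then it visits $k$ with probability at most $\ell/D(k,k')$.
\item[(b)] If $q_t\le q$ in these steps and $\ell\ge2D(k,m-1)$, then from any start the process stays in $[k+1..m-1]$ throughout with probability at most $1/2$.
\item[(c)] If $q_t\ge q$ in these steps and $\ell\ge2U$, then from any start the process stays in $[0..m-1]$ throughout with probability at most $1/2$.
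\end{enumerate}
\end{lemma}

\begin{proof}
Let $v(x)=\sum_{i=k+1}^{\min\{x,k'\}}r_i\sum_{j=i}^{k'}b_j$, with $k'=m-1$ in~(b). Then $v(k)=0$, and $v=D(k,k')$ on $[k'..n]$. By~\eqref{eq:ratio}, for $q_t=q$ the drift of $v$ is $-1$ on $[k+1..k']$ and $0$ above $k'$. The drift is non-decreasing in $q_t$.

In~(a), stop the process at $k$. After $\ell$ steps the expectation of $v$ is at least $D(k,k')-\ell$, which gives the claim. In~(b), the drift is at most $-1$ until the process leaves $[k+1..m-1]$. So the exit time, truncated at $\ell$, has expectation at most $D(k,m-1)$, and Markov's inequality applies.

For~(c), argue in the same way with $\sum_{i=x+1}^mr_i\sum_{j<i}b_j$. Since $p_x^+r_{x+1}\ge1/b_x$, this function has drift at most $-1$ at every $x\le m-1$.
\end{proof}

By unimodality and $b_0=1$, we have $b_j/b_i\le e^\lambda$ for $i\le j$, and $b_j/b_i\le e^\lambda/b_m$ for $j<i\le m$. With~\eqref{eq:stirling}, this shows that
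\begin{equation}\label{eq:DU}
D(0,m-1)\le n\,e^{\rho m+o(L)}\quad\text{and}\quad U\le n\,e^{I(\rho)m+o(L)}\qquad\text{if }m=O(L).
\end{equation}

The next lemma says that at high temperatures the process does not even reach the cliff.

\begin{lemma}\label{lem:hot}
If $m=O(L)$, let $\hat\lambda=3(m+3L)$. If $L=o(m)$, let $\hat\lambda=(1+\delta)m$ for a constant $\delta>0$. Let $s\le\infty$ be the first time with $\lambda_s\le\hat\lambda$. Then with probability $1-o(1)$, we have $X_t>m$ for all $t\le\min\{s,ne^{3L/2}\}$.
\end{lemma}

\begin{proof}
Use Lemma~\ref{lem:slopes}(a) with $q=\hat\lambda/n$ and $k=m$, noting that $D(m,k')\ge\frac n{m+1}\,b_{k'}/b_{m+1}$. In the first case, take $k'=m+1+\lceil2L\rceil$. Then $b_{i+1}/b_i\ge e$ for $i<k'$, so $D(m,k')\ge ne^{(2-o(1))L}$. In the second case, take $k'=\lfloor(1+\delta/2)m\rfloor$. Then $b_{i+1}/b_i\ge1+\Omega(1)$ for $i<k'$, so $D(m,k')\ge ne^{\Omega(m)}$. In both cases $k'=o(n)$, so $X_0\ge k'$ with probability $1-o(1)$.
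\end{proof}

If $m=O(L)$, then by~\eqref{eq:L} the probability $p_m^-$ is, from time $s$ on, at most
\begin{equation}\label{eq:p}
(\hat\lambda/n)^d\,m/n\le e^{-(1-o(1))L}.
\end{equation}

\subsection{Crossing the Cliff at a Changing Temperature}

Fix levels $0\le k\le m-2$ and $m\le k'\le n$. For $0\le q'\le q''\le1$, define
\[
S_i=\sum_{j=i}^{k'}\frac{b_j}{b_i},\qquad R=\sum_{i=k+1}^{m-1}\frac{r_i}{r_{m-1}},\qquad
\theta=\Big(1+\frac{n-m+1}{m-1}R\Big)^{-1},
\]
all evaluated at $q'$. The ratios are monomials in $q'$, so $q'=0$ is allowed. Let
\[
h(q',q'')=(q'')^d\,\frac mn\cdot\frac\theta{S_m}.
\]
Our key lemma shows that this quantity bounds the rate at which level $k$ is reached.

\begin{lemma}\label{lem:key}
Consider the steps between times $s$ and $t$, starting from any $X_s\ge m$. Assume that $q_u^d\,m/n\le p$ in each such step $u$. Assume also that, from any start, the process stays in $[k+1..m-1]$ throughout any $\ell$ consecutive such steps with probability at most $1/2$. Let
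\[
\eta=p\,\big(1+2\ell m/n+m\ln(k'/m)\big),
\]
and let $A$ be the event that $k$ is not visited between times $s$ and $t$.
\begin{enumerate}
\item[(a)] We have $\Pr[A,\ X_t<m]\le\eta$.
\item[(b)] Let $\eta=o(1)$ and $\hat h>0$. Suppose the steps split into $N$ time intervals, in each of which the schedule stays in some $[q',q'']$ with $(q'')^dm/n\le p$ and $h(q',q'')\le\hat h$. Then
\[
\Pr[A,\ X_t\ge m]\ge\exp\big(-(1+O(\eta))\,\hat h\,(t-s)-O(\eta N)\big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) On this event, the last visit to $m$ is at a time $t-1-u$ with $u\ge0$. The next step goes to $m-1$, which has probability at most $p$. Since $p_{m-1}^-+p_{m-1}^+=1$, for $u\ge1$ the following step goes to $m-2$, which has probability at most $m/n$. After that, the process stays in $[k+1..m-1]$ for $u-1$ steps. The total probability is at most
\[
p\Big(1+\frac mn\sum_{u\ge1}2^{-\lfloor(u-1)/\ell\rfloor}\Big)=p\,(1+2\ell m/n)\le\eta .
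\]

(b) Consider one range $[q',q'']$ and write $h=h(q',q'')$. Define $\phi$ on $[k..n]$ by $\phi(k)=0$ and the increments
\[
\Delta_i=\phi(i)-\phi(i-1)=\begin{cases}
\theta\,\frac{n-m+1}{m-1}\,r_i/r_{m-1}&\text{if }k<i<m,\\
\theta&\text{if }i=m,\\
h\,\frac ni\,S_i&\text{if }m<i\le k',\\
0&\text{if }i>k'.\end{cases}
\]
Then $\phi$ is non-decreasing and $\phi(m)=1$. We have $S_i\le S_m$ for $i\ge m$, and $hS_m\le p\theta\le pm/n$ because $R\ge1$. Hence $\phi\le1+pm\ln(k'/m)\le1+\eta$.

For every $q\in[q',q'']$, the drift of $\phi$ at $i$ is at least $p_i^+(q')\Delta_{i+1}-p_i^-(q'')\Delta_i$. By~\eqref{eq:ratio}, this expression equals
\begin{itemize}
\item $0$ for $k<i<m$ and for $i>k'$,
\item $h(S_m-1)-(q'')^d\frac mn\theta=-h$ for $i=m$,
\item $h(S_i-1)-hS_i=-h$ for $m<i\le k'$.
\end{itemize}
So the drift is at least $-h\phi(i)$ for all $i>k$. Start in $[m..n]$ and stop the process at $k$. After $u$ steps, the expectation of $\phi$ is at least $(1-h)^u$. Thus $k$ has been avoided with probability at least $(1-h)^u/(1+\eta)$.

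Since $h\le p$, we may assume $\hat h\le p\le\eta$. For $u\le1/\hat h$, part~(a) now shows that the process avoids $k$ and ends in $[m..n]$ with probability at least
\[
\frac{(1-\hat h)^u}{1+\eta}-\eta\ge\exp\big(-\hat hu-O(\eta)\big).
\]
Cut the $N$ time intervals into at most $N+2\hat h(t-s)$ pieces of length at most $1/\hat h$. By the Markov property, the bounds for the pieces multiply, which proves~(b).
\end{proof}

\subsection{When Cooling Does Not Help}

\begin{proof}[Proof of Theorem~\ref{thm:main}, Part~1]
Here $m=O(L)$, and thus $\ln n\le L+\ln m=O(L)$.

We first bound $\TMA$ roughly. At $\rho=1/4$ we have $\lambda\le L$, $B_m\le2b_m$, and $b_m\max\{r_1,r_{m-1}\}\le\alpha$. So~\eqref{eq:const1} gives
\[
\TMA=O\big(n\log n+ne^L+m(4n/m)^{d+2}\big)\le n\,e^{(1+o(1))L}.
\]

Take $\hat\lambda$ and $s$ from Lemma~\ref{lem:hot}. From time $s$ on, we apply Lemma~\ref{lem:key} with $k=0$, $k'=n$, and $p=(\hat\lambda/n)^dm/n$. In any block of steps, monotonicity implies that $\rho_t\ge1/e$ in the whole first half or $\rho_t\le1/e$ in the whole second half. Since $I(1/e)=1/e$, Lemma~\ref{lem:slopes}(b,c) and~\eqref{eq:DU} allow us to take $\ell=ne^{m/e+o(L)}$. By~\eqref{eq:p} and $m\le(e-\eps)L$,
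\[
\eta\le e^{-L+m/e+o(L)}=e^{-\Omega(L)}.
\]

Next, we claim that
\begin{equation}\label{eq:hT}
h(q,q)\le(1+\eta)^2/\TMA\qquad\text{for }0<q\le\hat\lambda/n.
\end{equation}
Run the MA with parameter $q$ from the worst state, $n$. For $q'=q''=q$, the function $\phi$ from the previous proof has drift exactly $-h(q,q)$ on $[m..n]$ and $0$ on $[1..m-1]$. So the expected number of steps spent in $[m..n]$ before time $T$ is $\phi(n)/h(q,q)\le(1+\eta)/h(q,q)$. Each of them starts an excursion into $[1..m-1]$ with probability at most $p$. As in the proof of Lemma~\ref{lem:key}(a), an excursion has expected length at most $1+2\ell m/n$. Hence $\TMA\le(1+\eta)^2/h(q,q)$, which is~\eqref{eq:hT}.

Cut $[0,\hat\lambda/n]$ at the points where $q^d=(\hat\lambda/n)^d(1+1/L)^{-j}$ for $j=1,2,\dots$, stopping as soon as $q^d\le1/\TMA$. This gives $N=O(L^2)$ ranges. In the lowest one, $h\le(q'')^d\le1/\TMA$. In the others,
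\[
h(q',q'')=(1+1/L)\,h(q',q')\le(1+o(1))/\TMA
\]
by~\eqref{eq:hT}. A cooling schedule spends a single time interval in each range, and $\eta N=o(1)$. Lemmas~\ref{lem:hot} and~\ref{lem:key}(b) therefore give
\[
\Pr[T>t]\ge(1-o(1))\exp\big(-(1+o(1))\,t/\TMA\big)\qquad\text{for all }t\le ne^{3L/2}.
\]
Since $ne^{3L/2}=\omega(\TMA)$, summing over $t$ yields $E[T]\ge(1-o(1))\TMA$.
\end{proof}

\subsection{The General Lower Bound}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:main}, Part~3]
Every initial zero has to be selected at least once, so $\TSA=\Omega(n\log n)$ by the coupon collector theorem.

If $\lim L/m>1/e$, then $W=H_1$ and the other bound follows from Parts~1 and~2. So let $\lim L/m\le1/e$. Then $\kappa m=(1-o(1))L$. Fix $\eps\in(0,1/4]$ and a cooling schedule. Let $t_1$ and $t_2$ be the first times with $\rho_t\le(1+\eps)\kappa$ and $\rho_t\le(1+\eps)\sigma$, respectively. Thus $t_2\le t_1\le\infty$.

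\emph{Step 1: The optimum is not found before $t_1$.} Use Lemma~\ref{lem:slopes}(a) with $k=0$, $k'=m-1$, and $\lambda=(1+\eps)\kappa m\le m/2$. By~\eqref{eq:stirling} and~\eqref{eq:H1},
\[
D(0,m-1)\ge r_1b_{\lceil\lambda\rceil}=n\,e^{(1+\eps-o(1))L}=\omega(H_1).
\]
So $T>\min\{t_1,H_1\}$ with probability $1-o(1)$. If $t_1>H_1$, we are done because $W\le H_1$. From now on, let $t_1\le H_1$.

\emph{Step 2: With probability $1-o(1)$, we have $X_{t_2}\ge m$.} If $L=o(m)$, then $\sigma\to1$. So $\lambda_t>(1+\eps/2)m$ before $t_2$, and the claim follows from Lemma~\ref{lem:hot} and~\eqref{eq:H1}.

Otherwise $m=\Theta(L)$ and $\sigma=1-\Omega(1)$. The time $s$ of Lemma~\ref{lem:hot} satisfies $s\le t_2$, and $X_s>m$ with probability $1-o(1)$. Between $s$ and $t_2$ we have $\rho_t\ge x:=\min\{1,(1+\eps)\sigma\}$, where $I(x)\le\kappa-\Omega(1)$. Apply Lemma~\ref{lem:key}(a) with $k=0$ and $k'=m$. By Lemma~\ref{lem:slopes}(c), \eqref{eq:DU}, and~\eqref{eq:p},
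\[
\eta\le e^{-L+I(x)m+o(L)}=o(1).
\]
Since $T>t_2$ with probability $1-o(1)$ by Step~1, the claim follows.

\emph{Step 3: The crossing rate after $t_2$.} Let $K=\lceil1/\eps\rceil$. We use Lemma~\ref{lem:key} with $k=m-1-K$ and $k'=m-1+K$. As $\rho_t\le2$, we can take $p=(2m/n)^dm/n$ and, by Lemma~\ref{lem:slopes}(b), $\ell=O(n/m)$. Hence $\eta=O(p)=o(1)$.

Let $z\in\{\kappa,\sigma\}$, and split $[0,(1+\eps)z]$ into $O(1/\eps)$ ranges $[\rho',\rho'']$ of length at most $\eps$. For each range, both $S_m$ and $R$ are asymptotic to $\sum_{j=0}^{K-1}(\rho')^j$, and
\[
\Big(\sum_{j=0}^{K-1}(\rho')^j\Big)^{-1}\le\max\{1-\rho',0\}+\frac1K\le1+2\eps-\rho''.
\]
Consequently,
\[
h\le(1+o(1))\Big(\frac mn\Big)^{d+2}(\rho'')^d(1+2\eps-\rho'')^2
=(1+o(1))\,\frac{(1+2\eps)^{d+2}}{H(\rho''/(1+2\eps))}.
\]
Since $\rho''/(1+2\eps)\le z$, the denominator is at least $H_1$ for $z=\kappa$ and at least $H_2$ for $z=\sigma$.

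\emph{Step 4: Conclusion.} Let $c=(1+3\eps)^{d+2}$. Apply Lemma~\ref{lem:key}(b) between $t_2$ and $t_1$ with $z=\sigma$, and after $t_1$ with $z=\kappa$. Together with Steps~1 and~2, we get for all $u\ge0$
\[
\Pr[T>t_1+u]\ge(1-o(1))\exp(-ct_1/H_2-cu/H_1).
\]
Also, $\Pr[T>t]=1-o(1)$ for $t<t_1$. Therefore
\[
E[T]\ge(1-o(1))\Big(t_1+\frac{H_1}c\,e^{-ct_1/H_2}\Big)\ge(1-o(1))\frac Wc,
\]
where we minimized over all real $t_1$. Rescaling $\eps$ gives the claim.
\end{proof}

\subsection{A Schedule With Two Temperatures}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}, Part~3]
If $m\le eL$, then $W=H_1$ and Part~2 suffices. So let $m>eL$. Then $\kappa=L/m$ and $d=o(m)$. Fix $\eps\in(0,1/4]$. The schedule uses $\rho=(1-\eps)\rho_2\in[1/4,1-\eps]$ for $t$ steps and a value $\rho_f$ afterwards. Quantities at the final temperature carry the index $f$. We write $H=H(\rho)$ and $H_f=H(\rho_f)$, and note that $H_2\le H\le(1-\eps)^{-d}H_2$.

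\emph{Step 1: The final temperature.} We choose $\rho_f\in[1/m,(1-\eps)\rho_1]$ such that
\begin{gather}
G_f=O(n\log n)+o(H_2),\qquad H_f\le e^{o(m)}H_2,\label{eq:f1}\\
1+\ln(H_f/H_2)\le(1+O(\eps))^d\big(1+\ln(H_1/H_2)\big).\label{eq:f2}
\end{gather}
We have $G_f=O(n\log n+\alpha_fe^{\lambda_f})$ by Lemma~\ref{lem:om}. Moreover, $(n/m)^{d+2}\le H_2\le H(1/3)$ implies $\ln(H(x)/H_2)=d\ln(1/x)\pm O(d)$ for $x\le1/e$.

If $m=O(L)$, take $\rho_f=(1-\eps)\rho_1=\Omega(1)$. Then $\alpha_fe^{\lambda_f}=O(n/m)e^{(1-\eps)L}$, while $H_2\ge(n/m)e^{(1-o(1))L}$ by~\eqref{eq:L}. Also $H_f\le(1-\eps)^{-d}H_1\le e^{O(d)}H_2$. This gives~\eqref{eq:f1} and~\eqref{eq:f2}.

If $L=o(m)$, then $\ln(H_1/H_2)\sim d\ln(m/L)$, and we distinguish three cases.
\begin{itemize}
\item If $m\le\sqrt n$, take $\lambda_f=L/4$. Then $\alpha_fe^{\lambda_f}=o(n^{1+(d+1)/4})=o(H_2)$.
\item If $m>\sqrt n$ and $d\le\ln n$, take $\lambda_f=1$. Then $\alpha_fe^{\lambda_f}=O(n)$ and $L=O(\log^2n)$.
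\item If $m>\sqrt n$ and $d>\ln n$, take $\lambda_f=d$. Then $\alpha_fe^{\lambda_f}\le e^{2d}=o(H_2)$.
\end{itemize}
In all three cases $d\ln(m/\lambda_f)=o(m)$, so~\eqref{eq:f1} holds. In the first two, $\ln(m/\lambda_f)\sim\ln(m/L)$. In the third, the left side of~\eqref{eq:f2} is $O(d^2)=(1+o(1))^d$. So~\eqref{eq:f2} holds as well.

Note that $\rho_f\le\rho\le d/(d+2)$. Hence this is a cooling schedule, and $H_f\ge H$.

\emph{Step 2: The time needed after cooling.} Let $k_0=\lceil(1-2\eps/3)\sigma m\rceil$ and $k_1=\lceil(1-\eps/3)\sigma m\rceil$. The gaps between $\lambda<k_0<k_1<m$ are all $\Omega(m)$, so Lemma~\ref{lem:geo} applies to both levels at both temperatures. Define
\[
g(i)=\sum_{j=k_0+1}^iE_j,\qquad g_f(i)=\sum_{j=1}^iE_j^f .
\]
Then $E[T]\le t+E[g_f(X_t)]$.

At the final temperature, $r_{k_1}\le e^{-\Omega(m)}r_{m-1}$ by Lemma~\ref{lem:geo}. The same bound holds for $r_1$ by~\eqref{eq:stirling}, since $e\rho_f\le1-\eps$ and $\lambda_f\ge1$. With~\eqref{eq:f1}, we get $\sum_{j\le k_1}Q_j^f\le e^{-\Omega(m)}H_f=o(H_2)$. Put
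\[
C=G_f+\sum_{j\le k_1}Q_j^f=O(n\log n)+o(H_2).
\]
By~\eqref{eq:exact} and Lemma~\ref{lem:geo},
\begin{equation}\label{eq:g1}
g_f(k_1)\le C\qquad\text{and}\qquad g_f(n)\le C+2H_f .
\end{equation}

For $j<m$, the ratio $Q_j^f/Q_j$ is proportional to $(\rho/\rho_f)^j$ and thus non-decreasing. Hence the ratio of the partial sums over $k_0<j\le i$ is, among all $i<m$, largest at $i=m-1$. There it is $(1\pm o(1))H_f/H$ by Lemma~\ref{lem:geo}. As $Q_m^f$ is negligible, we obtain for all $i$
\begin{equation}\label{eq:g2}
g_f(i)\le C+(1+o(1))\frac{H_f}H\,g(i).
\end{equation}

\emph{Step 3: Crossing the cliff.} Let $\tau$ be the first time the process is in $[0..k_0]$, and let $\bar H=g(m+1)$. From Lemma~\ref{lem:geo} and $r_jB_j\le n/(j-\lambda)$ we get
\[
(1-o(1))H\le\bar H\le(1+o(1))H+O(n),\qquad g(n)-\bar H=O(n\log n).
\]
Define $\Phi(i)=g(i)$ for $i\le m$ and $\Phi(i)=\bar He^{g(i)/\bar H-1}$ for $i>m$. Then $g\le\Phi\le\bar He^{g/\bar H-1}$ everywhere, and $\Phi=g$ on $[0..m+1]$.

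At the first temperature, $g$ has drift $-1$ above $k_0$. So for $k_0<i\le m$, the drift of $\Phi$ is $-1\le-\Phi(i)/\bar H$. For $i>m$, the one-step change $Y$ of $g$ satisfies $E[Y]=-1$, $|Y|=O(n/m)=o(\bar H)$, and $E[|Y|]\le2p_i^-E_i=O(1)$. The drift of $\Phi$ is therefore at most
\[
\Phi(i)\big(E[e^{Y/\bar H}]-1\big)\le\Phi(i)\Big(-\frac1{\bar H}+\frac{E[Y^2]}{\bar H^2}\Big)=-(1-o(1))\frac{\Phi(i)}{\bar H}.
\]
It follows that $E[g(X_t)\mathbf 1_{\tau>t}]\le\Phi(n)\exp(-(1-o(1))t/\bar H)$. Thus we can choose
\[
t=(1+o(1))\bar H\ln(H_f/H)+O(n\log n)
\]
such that
\begin{equation}\label{eq:g3}
E[g(X_t)\mathbf 1_{\tau>t}]\le\bar HH/H_f .
\end{equation}

\emph{Step 4: Staying on the second slope.} At the first temperature, the chain is reversible with respect to the weights $w_j=b_j$ for $j<m$ and $w_j=\alpha^{d+1}b_j$ for $j\ge m$. So, started in $k_0$, it is in state $j$ at any given time with probability at most $w_j/w_{k_0}$. Since $X_0\ge k_0$ with probability $1-e^{-\Omega(n)}$, the strong Markov property gives
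\[
\Pr[\tau\le t,\ X_t>k_1]\le e^{-\Omega(n)}+\frac{B_{k_1}}{b_{k_0}}+\frac{\alpha^{d+1}B_m}{b_{k_0}}.
\]
The second term is $e^{-\Omega(m)}$ by~\eqref{eq:ratio}. In the third, $B_m=O(b_m)$ and
\[
\alpha^{d+1}\le(4n/m)^{d+1}\le e^{L+o(m)}=e^{I(\sigma)m+o(m)}.
\]
The ratio $b_m/b_{k_0}$ increases in $q$, and at $q=k_0/n$ it is $e^{-I(k_0/m)m\pm o(m)}$ by~\eqref{eq:stirling}. Since $I(c\sigma)\ge I(\sigma)+I(c)$ for $0<c\le1$, we have $I(k_0/m)\ge I(\sigma)+\Omega(1)$. Hence
\begin{equation}\label{eq:g4}
\Pr[\tau\le t,\ X_t>k_1]\le e^{-\Omega(m)}.
\end{equation}

\emph{Step 5: Conclusion.} On the event $\tau>t$ we use~\eqref{eq:g2} and~\eqref{eq:g3}. On the event $\tau\le t$ we use~\eqref{eq:g1} and~\eqref{eq:g4}. With~\eqref{eq:f1}, this gives
\begin{align*}
E[T]&\le t+C+(1+o(1))\bar H+e^{-\Omega(m)}H_f\\
&\le(1+o(1))\,\bar H\,\big(1+\ln(H_f/H_2)\big)+O(n\log n).
\end{align*}
Finally, $\bar H\le(1+O(\eps))^dH_2+O(n)$ and $\ln(H_f/H_2)=O(d\log n)$. By~\eqref{eq:f2},
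\[
E[T]\le(1+O(\eps))^d\,W+O(dn\log n).
\]
Rescaling $\eps$ completes the proof.
\end{proof}

\end{document}
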